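# One Revolution Decides Orbital Insertion with Low-Thrust Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A satellite whose Keplerian ellipse meets the atmosphere can be inserted into a stable orbit only if its maximum thrust exceeds a limiting value. We ask whether it is any easier to fly once around the Earth above the atmosphere. We consider engines whose available acceleration does not decrease as fuel is spent, such as a rocket with a fixed maximum thrust. With unlimited fuel and any thrust level, insertion is possible if and only if the satellite can sweep an explicit angle smaller than $2\pi$, which depends only on its initial altitude and flight path angle. With limited fuel, and an available acceleration below one percent of gravity at the top of the atmosphere, insertion is possible if and only if one revolution is possible with the same fuel. The constant $2\pi$ is optimal. Both statements can fail, for any number of revolutions, if the available acceleration decreases.

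## 1 Introduction

Bounded Keplerian orbits are closed. Hence an uncontrolled satellite that completes one revolution above the atmosphere stays above it forever. For a controlled satellite this argument breaks down. Thrust can carry part of the weight, or keep turning the line of apsides, so a satellite may complete many revolutions although its osculating perigee never leaves the atmosphere. It is then natural to ask whether such a satellite could have reached a stable orbit by steering differently.

Controllability between elliptic orbits holds for every positive thrust, see Refs. [2, 3]. Chen and Chitour [1] added the atmosphere as a state constraint and defined the orbital insertion problem (OIP). They showed that it is controllable exactly when the thrust exceeds a limiting value, which they computed numerically by maximizing the first perigee. Their result bounds neither the fuel nor the length of flight needed to decide controllability. Optimal orbit corrections involving the atmosphere were studied in Ref. [4], and minimum-fuel insertion of an upper stage in Ref. [5]. The structure of optimal landings under an altitude constraint is known in uniform gravity [6]. Ref. [7] gives feedback laws that keep an already safe perigee safe, and Ref. [8] treats low-thrust reachability numerically for a prescribed flight time. To our knowledge, the question above has not been considered.

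We answer it for engines whose available acceleration does not decrease as fuel is spent. With unlimited fuel, as in Ref. [1], the limiting value is exactly the threshold thrust for sweeping the angle
$$\pi+2\arctan\frac{r_c\max(\tan\eta_i,0)}{r_i-r_c}<2\pi$$
(Theorem 1). Here $r_c$ is the radius of the atmosphere, $r_i$ the initial radius and $\eta_i$ the initial flight path angle. With limited fuel and an acceleration below one percent of gravity at $r_c$, any fuel load that allows one revolution also allows insertion (Theorem 2). Limited fuel combined with higher thrust is not settled here.

The proofs use Lawden's primer vector [9] and the rotational first integral of Pines [10], which was recently used to reduce the order of the costate equations in Ref. [11]. Our main tool is Eq. (10), a Sturm inequality in the polar angle for one costate. It holds on thrust arcs as well as on coast arcs.

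Section 2 fixes the notations. Section 3 studies how far a satellite can fly when it cannot be inserted. The two controllability criteria are derived in Section 4. Section 5 gives examples, which show that the angles are optimal and that the assumption on the engine cannot be dropped. Section 6 concludes, and the Appendix states the maximum principle that we use.

## 2 Notations and definitions

### 2.1 Dynamics

The model of Ref. [1] is
$$\Sigma_{\rm sat}:\quad \dot{\boldsymbol r}=\boldsymbol v,\qquad \dot{\boldsymbol v}=-\frac{\mu}{r^3}\boldsymbol r+\frac{\boldsymbol\tau}{m},\qquad \dot m=-\beta\|\boldsymbol\tau\|,\qquad \|\boldsymbol\tau\|\le\tau ,$$
with $\boldsymbol x=(\boldsymbol r,\boldsymbol v)\in\mathbb R^6$, $r=\|\boldsymbol r\|$ and measurable controls. Let $h=\|\boldsymbol r\times\boldsymbol v\|$, let $E=\|\boldsymbol v\|^2/2-\mu/r$, and let $r_p$ be the perigee distance of the osculating orbit. The admissible, stable and unstable regions are
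$$\mathcal A=\{r>r_c,\ E<0,\ h>0\},\qquad \mathcal P^+=\mathcal A\cap\{r_p>r_c\},\qquad \mathcal P^-=\mathcal A\cap\{r_p<r_c\}.$$
A trajectory on a compact time interval is *admissible* if it stays in $\mathcal A$.

Let $m_i$ be the initial mass. We measure the spent fuel by $s=\beta^{-1}\ln(m_i/m)$. The acceleration $\boldsymbol u=\boldsymbol\tau/m$ then satisfies
$$\dot s=\|\boldsymbol u\|\le\varepsilon(s),\qquad s(0)=0, \tag{1}$$
with $\varepsilon(s)=(\tau/m_i)e^{\beta s}$. Except in Subsection 5.2, we allow in Eq. (1) **any smooth, positive, nondecreasing function** $\varepsilon$ on $[0,\infty)$.

### 2.2 Orbital insertion and range

**Definition 1 (OIP with a budget).** Let $\boldsymbol x_i\in\mathcal P^-$ and $S\in(0,\infty]$. The OIP is *solvable with budget $S$* if an admissible trajectory with $s\le S$ joins $\boldsymbol x_i$ to some point of $\mathcal P^+$.

A dry mass $M_0$ corresponds to $S=\beta^{-1}\ln(m_i/M_0)$. In Ref. [1] the final mass may be arbitrarily small, which corresponds to $S=\infty$. In that case all points of $\mathcal P^+$ can be reached once one of them can [1, Corollary 1]. Moreover, for $\Sigma_{\rm sat}$ the OIP is then solvable exactly when $\tau$ exceeds a limiting value $\tau_{\max}(\boldsymbol x_i,m_i)>0$ [1, Corollary 2].

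**Definition 2 (Range and horizon).** The *range* of a trajectory is $\theta=\int h/r^2\,dt$, the length of the curve $\boldsymbol r/r$ on the unit sphere. For $0<R<r_i$, let
$$\Theta(\boldsymbol x_i;R)=\pi+2\arctan\frac{R\max(\tan\eta_i,0)}{r_i-R},\qquad \tan\eta_i=\frac{\boldsymbol r_i\cdot\boldsymbol v_i}{h_i}.$$
This is continuous and nondecreasing in $R$. The *horizon* of $\boldsymbol x_i$ is $\Theta(\boldsymbol x_i)=\Theta(\boldsymbol x_i;r_c)\in[\pi,2\pi)$.

### 2.3 Reduced system

In the proofs we use units in which $\mu=1$. Let $w=\dot r$ and $v=h/r$. Let $u_1,u_2$ be the radial and transverse components of $\boldsymbol u$, and let $\gamma=\|\boldsymbol u\|$. Then
$$\begin{gathered}\dot r=w,\qquad \dot w=\frac{v^2}{r}-\frac1{r^2}+u_1,\qquad \dot v=-\frac{vw}{r}+u_2,\\ \dot\theta=\frac vr,\qquad \dot s=\gamma,\qquad \sqrt{u_1^2+u_2^2}\le\gamma\le\varepsilon(s).\end{gathered}\tag{2}$$
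In particular $\dot h=ru_2$. Conversely, a solution of Eq. (2) with $h>0$ comes from a spatial trajectory, whose normal acceleration is $(\gamma^2-u_1^2-u_2^2)^{1/2}$. We also consider solutions of Eq. (2) in which $h=rv$ has either sign.

**Lemma 1.** *Suppose a solution of Eq. (2) starts from $\boldsymbol x_i$, satisfies $r>r_c$, $E<0$ and $s\le S$, and ends with $r_p>r_c$. Then the OIP is solvable with budget $S$.*

*Proof.* Replacing $(h,u_2)$ by $(|h|,u_2\operatorname{sgn}h)$, we may assume $h\ge0$. For $0<\omega<h_i$, set $u_2$ to zero at the times when $h\le\omega$, and keep $u_1$ and $\gamma$. The triple $(r,w,\max(h,\omega))$ solves the equations for the new control up to an error $O(\omega^2)$ in $\dot w$. By Gronwall's lemma, the exact solution is within $O(\omega^2)$ of this triple. For small $\omega$ it therefore has $h>0$, is admissible, and ends in $\mathcal P^+$. ∎

When $h>0$, we use $\theta$ as the independent variable and write $'=d/d\theta$. With
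$$z=1-1/r,\qquad k=h^2,\qquad c=1/k,$$
we have $z'=w/h$ and Binet's equation
$$z''+z=1-c+L,\qquad L=\frac{r^3}{h^3}(vu_1-wu_2),\qquad k'=2r^3u_2. \tag{3}$$
On the osculating orbit, the value of $z$ at an angle $\chi$ ahead is
$$z\cos\chi+z'\sin\chi+(1-c)(1-\cos\chi). \tag{4}$$
The minimum of this expression is negative when $r_p<1$. Hence
$$z>0\ \text{ and }\ r_p<1\quad\Longrightarrow\quad z^2+z'^2>2(1-c)z. \tag{5}$$

## 3 Trajectories of maximum range

Throughout this section, $S$ is finite and **the OIP is not solvable with budget $S$**. We fix an admissible trajectory $\Gamma$ from $\boldsymbol x_i$ with $s\le S$ and range $\theta_\Gamma>0$.

### 3.1 Existence and necessary conditions

Choose $r_0>r_c$ and $E_0\in(-1/(4r_0),0)$ so that $r>r_0$ and $E<E_0$ along $\Gamma$. The radius $r_0$ can be taken arbitrarily close to $r_c$. Fix $\xi_0>0$ with $r_0-\xi_0>r_c$ and $E_0+\xi_0<0$. A solution of Eq. (2) from $\boldsymbol x_i$ on $[0,T]$, together with a number $\xi\in[0,\xi_0]$, is called *feasible* if
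$$r\ge r_0-\xi,\qquad E\le E_0+\xi,\qquad s(T)\le S. \tag{6}$$
The parameter $\xi$ serves as an exact penalty, a standard way to exclude abnormal extremals.

**Lemma 2.** *For large $K$, the quantity $\theta(T)-K\xi$ attains its maximum over the feasible pairs, with $T$ free. A maximizer satisfies $\xi<\xi_0$, $\theta(T)\ge\theta_\Gamma$ and $h\ge0$.*

*Proof.* Along feasible solutions, $(r,w,h)$ stays in a compact set, and $r_p\le r_c$ by Lemma 1. A coast arc from such a state reaches $r=r_c$ within the period $T_1$ of the orbits of energy $E_0+\xi_0$. Since $r\ge r_0-\xi_0>r_c$, Gronwall's lemma shows that a feasible solution spends at least a fixed positive amount of fuel in every time interval of length $T_1$. Thus $T$ and $\theta(T)$ are uniformly bounded.

The velocity sets of Eq. (2) are compact and convex, so a maximizer exists by Filippov's theorem. Comparison with $(\Gamma,0)$ gives $\theta(T)\ge\theta_\Gamma+K\xi$, and hence $\xi<\xi_0$ for large $K$. If $h$ were negative somewhere, replacing it by $|h|$ would increase $\theta(T)$. ∎

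We fix a maximizer and apply the maximum principle of the Appendix, treating $\xi$ as a constant state. Denote the costates of $(r,w,v,\theta,s)$ by $(q,a,b,\lambda,-\kappa)$. The constant $\lambda\ge0$ is also the multiplier of the cost. Let $\nu,\nu_E\ge0$ be the measures associated with the first two constraints in Eq. (6). Put
$$P=(a,b),\qquad n=av-bw,\qquad \psi=\frac{n+\lambda}{r},\qquad Y=\frac br .$$
Here $P$ is the primer vector, $\psi$ is the transverse component of the Cartesian position costate, and $r\psi-n=\lambda$ is Pines's integral. The costates satisfy
$$\begin{aligned}
da&=(-q+bv/r)\,dt+w\,d\nu_E,\\
db&=(-\psi-av/r)\,dt+v\,d\nu_E,\\
dq&=(\psi v/r-2a/r^3)\,dt+r^{-2}d\nu_E-d\nu,\\
\dot\kappa&=\frac{d\varepsilon}{ds}\,(|P|-\kappa)_+\ \ge 0 .
\end{aligned}\tag{7}$$
The functions $q,a,b$ vanish at $T^+$, that is, after any final atom. Almost everywhere,
$$qw+\psi v-\frac a{r^2}+\Phi=0,\qquad \Phi=\varepsilon(s)(|P|-\kappa)_+\ge0. \tag{8}$$
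The control satisfies $(u_1,u_2)=\gamma P/|P|$ where $P\ne0$. Moreover, $\gamma=\varepsilon(s)$ where $|P|>\kappa$, and $\gamma=0$ where $|P|<\kappa$. In all cases $au_2=bu_1$ and $bu_2\ge0$. Eqs. (2) and (7) therefore give
$$d\psi=\Big(-\frac{qv}r+\frac b{r^3}\Big)dt,\qquad dY=-\frac{2av+\lambda}{r^2}\,dt+\frac h{r^2}\,d\nu_E. \tag{9}$$

**Lemma 3.** *We have $\lambda>0$, and $h>0$ on $[0,T]$.*

*Proof.* Since $\xi<\xi_0$, transversality in $\xi$ gives $(\nu+\nu_E)([0,T])\le K\lambda$. If $\lambda=0$, both measures vanish, and then so do $q,a,b$. Nontriviality forces $\kappa(T)>0$, so $s(T)=S$. But then $\kappa$ is a positive constant and $\gamma\equiv0$, a contradiction.

Suppose that $h$ has a first zero $t_0$. Since $h$ is Lipschitz, Eq. (9) shows that $Y$ is continuous at $t_0$, with derivative $-\lambda/r^2<0$ there. If $Y(t_0)\ge0$, then $Y>0$, and so $\dot h\ge0$, just before $t_0$. This is impossible at a first zero. If $Y(t_0)<0$, then $h$ remains zero as long as $Y<0$, and $Y$ decreases as long as $h=0$. Hence $Y(T^+)<0$, again a contradiction. ∎

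We now change units, keeping $\mu=1$, so that $r_0-\xi=1$. The equations keep their form. Along the maximizer we have $r\ge1$ and $r_p\le r_c<1$, and $\nu_E$ is carried by $\{E>-1/4\}$. Wherever $w=0$ we have $k<r$, since otherwise $r_p=r\ge1$. We write $\theta_T=\theta(T)$.

**Definition 3 (Contact).** A *contact* is a time $t<T$, or the corresponding angle, at which $r=1$.

At a contact, $w=0$ and $k<1$. The measure $\nu$ is carried by the contacts and the time $T$.

### 3.2 Study of the transverse costate

**Lemma 4.** *The function $\psi$ is Lipschitz and satisfies*
$$d\psi'+\psi\,d\theta=-\Big(\frac\lambda{h^2}+\frac{r^2bu_2}{h^3}\Big)d\theta+d\nu, \tag{10}$$
$$w\psi'+\Big(\frac1h-v\Big)\psi\ \ge\ \frac{\lambda}{hr}, \tag{11}$$
*the latter for both one-sided derivatives. In particular, $\psi''+\psi<0$ away from the contacts. At the final time, $\psi>0$, $w<0$ and $\nu(\{T\})>0$.*

*Proof.* By Eq. (9), $\psi'=-q+Y/h$, and
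$$d(Y/h)=-\Big(\frac{2a}{r^3}+\frac{\lambda}{hr^2}+\frac{bu_2}{h^2}\Big)dt+r^{-2}d\nu_E .$$
When we subtract $dq$, the terms in $a$ and in $\nu_E$ cancel. This gives Eq. (10). Eliminating $qw$ by Eq. (8) gives
$$w\psi'=\psi v+\Phi-\frac n{hr}=\Big(v-\frac1h\Big)\psi+\frac\lambda{hr}+\Phi ,$$
and Eq. (11) follows. Finally, $\psi(T)=\lambda/r$ and $\psi'(T^-)=-\nu(\{T\})$. At $T^-$, Eq. (11) therefore reads $-w\,\nu(\{T\})\ge\lambda v/r>0$. ∎

Since $r(0)>1$ and $w(T)<0$, the contacts form a compact, possibly empty, subset of $(0,T)$.

**Lemma 5.** *Let $f$ be continuous on $[\theta_-,\theta_T]$, of class $C^1$ on $[\theta_-,\theta_T)$ away from the contacts, and positive just before $\theta_T$. Assume that $f>0$ wherever $w=0$, and that $wf'>0$ at every zero of $f$ before $\theta_T$. Then there is $\theta_f\in[\theta_-,\theta_T)$ such that*
$$f>0\ \text{ on }(\theta_f,\theta_T),\qquad f<0<w\ \text{ on }[\theta_-,\theta_f).$$
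*If $\theta_f>\theta_-$, then $f'>0$ and $w>0$ at $\theta_f$.*

*Proof.* If $f$ has no interior zero, take $\theta_f=\theta_-$. Otherwise let $\theta_f$ be the last one. There $f'\ge0$, so $f'>0$ and $w>0$. Hence $f<0<w$ just before $\theta_f$. Suppose this fails at an earlier point, and take the last such point. There $f\le0$, so $w\neq0$. Thus $w>0$ and $f=0$, which gives $f'>0$. This contradicts $f<0$ immediately afterwards. ∎

**Proposition 1.** *If there is no contact, then $\theta_T<\Theta(\boldsymbol x_i;1)$. If there are contacts and $\theta_2$ is the last one, then $\theta_T-\theta_2<\pi$.*

*Proof.* Where $w=0$ we have $1/h-v>0$. By Eq. (11), Lemma 5 applies to $\psi$ on $[0,\theta_T]$ and yields an angle $\theta_\psi$. Every contact lies after $\theta_\psi$.

An open interval without contacts on which $\psi>0$ has length less than $\pi$. Otherwise, placing the origin at its left end, Eq. (10) would give
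$$0\le\psi(0)+\psi(\pi)=\int_0^\pi(\psi''+\psi)\sin\ell\,d\ell<0 .$$
This proves the second statement. It also gives $\theta_T-\theta_\psi<\pi$ when there is no contact.

It remains to bound $\theta_\psi$ when it is positive. On $[0,\theta_\psi)$ we have $z>0$, $z'>0$ and $n=r\psi-\lambda<0$. Thus $L=r^3\gamma n/(h^3|P|)\le0$. By Eqs. (3) and (5), the positive function $\vartheta=2\arctan(z'/z)$ satisfies
$$\vartheta'=\frac{2z(z''+z)}{z^2+z'^2}-2<-1 .$$
Since $z'/z=\tan\eta_i/(r_i-1)$ initially, we get $\theta_\psi\le\vartheta(0)=\Theta(\boldsymbol x_i;1)-\pi$. ∎

From a contact, the satellite can accelerate to circular speed in level flight.

**Lemma 6.** *Let $t_1$ be a contact, and put $h_1=h(t_1)$ and $\varepsilon_1=\varepsilon(s(t_1))$. Then $1-h_1^2=\varepsilon_1\sin\alpha$ for some $\alpha\in(0,\pi/2]$, and the OIP is solvable with budget $s(t_1)+\varepsilon_1\alpha/(2h_1)$.*

*Proof.* If $\varepsilon_1<1-h_1^2$, then $\dot w<0$ near $t_1$, and $r$ drops below $1$. So $\alpha$ exists. Follow the maximizer up to $t_1$. Then, for $\chi=\theta-\theta(t_1)\in[0,\alpha/2]$, use
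$$u_1=\varepsilon_1\sin(\alpha-2\chi),\qquad u_2=\varepsilon_1\cos(\alpha-2\chi),\qquad\gamma=\varepsilon_1 .$$
This control is allowed because $\varepsilon$ is nondecreasing. The solution of Eq. (3) is $z\equiv0$, $k=1-u_1$. It reaches the circular orbit of radius $1>r_c$ in a time at most $\alpha/(2h_1)$. ∎

## 4 Controllability

### 4.1 Controllability for OIP with unlimited fuel

**Theorem 1.** *Let $\varepsilon$ be smooth, positive and nondecreasing, and let $\boldsymbol x_i\in\mathcal P^-$. The OIP is solvable with $S=\infty$ if and only if some admissible trajectory from $\boldsymbol x_i$ has range at least $\Theta(\boldsymbol x_i)$.*

*Proof.* After insertion, coasting gives any range. Conversely, suppose that such a trajectory exists and that the OIP is not solvable with any budget. Since $\mathcal A$ is open, adding a short coast arc gives an admissible $\Gamma$ with $\theta_\Gamma>\Theta(\boldsymbol x_i)$.

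Apply Section 3 with a finite $S$ larger than the fuel spent by $\Gamma$, and with $r_0$ so close to $r_c$ that $\Theta(\boldsymbol x_i;r_0)<\theta_\Gamma$. By Lemma 6, the maximizer has no contact. In the original units, Proposition 1 gives
$$\theta_T<\Theta(\boldsymbol x_i;r_0-\xi)\le\Theta(\boldsymbol x_i;r_0)<\theta_\Gamma,$$
which contradicts Lemma 2. ∎

**Corollary 1.** *For $\Sigma_{\rm sat}$ with unlimited fuel and $\boldsymbol x_i\in\mathcal P^-$, the following are equivalent:*

1. *$\tau>\tau_{\max}(\boldsymbol x_i,m_i)$;*
2. *some admissible trajectory from $\boldsymbol x_i$ has range $\Theta(\boldsymbol x_i)$;*
3. *some admissible trajectory from $\boldsymbol x_i$ has range $2\pi$.*

### 4.2 Controllability for OIP with limited fuel

With a finite budget, the level flight of Lemma 6 may be too expensive, so contacts can occur. We show that at low thrust they cannot occur after the first half revolution.

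In Lemmas 7–9 we keep the setting and units of Section 3. We assume that $\varepsilon(S)\le0.01$, and that there is a last contact $\theta_2\ge\pi$, reached at time $t_2$. Put $\theta_0=\theta_2-\pi$ and $J=[\theta_0,\theta_T]$. By Proposition 1, $|\theta-\theta_2|\le\pi$ on $J$. Let
$$G=\frac{r^3\sqrt{v^2+w^2}}{h^3}=r^2c\sqrt{1+r^2z'^2},\qquad\text{so that}\quad |L|\le G\gamma .$$

**Lemma 7.** *On $J$ we have $z\le0.14$, $|z'|\le0.3$, $|k-1|\le0.11$, $|L|\le0.0161$ and $\nu_E=0$.*

*Proof.* At $\theta_2$ we have $z=z'=0$, and $0.99\le k<1$ by Lemma 6. Move away from $\theta_2$ in either direction. As long as the first three bounds hold, we have $r\le1/0.86$, $c\le 1/0.89$ and $G\le1.61$. Hence $|L|\le0.0161$ and $|k'|\le0.0315$. By Eq. (3),
$$z(\theta)=\int_{\theta_2}^{\theta}\sin(\theta-\phi)\,(1-c+L)(\phi)\,d\phi . \tag{12}$$
Here $1-c\le k-1\le0.0315|\phi-\theta_2|$ and $|1-c|\le0.124$. Therefore
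$$\begin{gathered}|k-1|\le0.01+0.0315\pi<0.11,\qquad z\le0.0315\pi+0.0322<0.14,\\ |z'|\le2(0.124+0.0161)<0.3 .\end{gathered}$$
By continuity, the bounds hold on all of $J$. They imply $E=k(z'^2+r^{-2})/2-1/r\le0.605-0.86<-1/4$, so $\nu_E$ vanishes on $J$. ∎

**Lemma 8.** *Lemma 5 applies to $a$ on $J$, and $b>0$ on $[\theta_0,\theta_T)$. On $[\theta_0,\theta_2]$ we have $k<1$, $r\le1.034$ and $G\le1.26$.*

*Proof.* Let $Q=r^2(q-Yv)$. Since $\nu_E=0$ on $J$, Eqs. (7)–(9) give
$$a'=-\frac Qh,\qquad Y'=-\frac{2a}r-\frac\lambda h,\qquad dQ=ha\,d\theta-d\varpi, \tag{13}$$
where $d\varpi=r(2\Phi+bu_2)\,dt+d\nu\ge0$. Eq. (8) becomes
$$w\dot a+\frac{r-k}{r^3}\,a=\frac{\lambda v}{r}+\Phi\ge\frac{\lambda v}r .$$
Also $a(T)=0$ and $\dot a(T^-)=-\nu(\{T\})<0$. So Lemma 5 applies and yields an angle $\theta_a<\theta_2$. By Eq. (13), $Y>0$ on $[\theta_a,\theta_T)$, and hence $h$ is nondecreasing there.

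Suppose that $\theta_a>\theta_0$. Put $Q_0=-Q(\theta_a)>0$ and $V=\varpi([\theta_a,\theta_T])$. On $[\theta_a,\theta_T]$,
$$d(Q,ha)=(ha,-Q)\,d\theta+(0,ah')\,d\theta-(d\varpi,0).$$
The first term preserves the Euclidean norm of $(Q,ha)$, and the second does not decrease it. This norm goes from $Q_0$ at $\theta_a$ to $0$ at $T^+$, so $Q_0\le V$. Integrating $dQ$ gives $\int_{\theta_a}^{\theta_T}ha\,d\theta=V+Q_0\ge2Q_0$. Since $rh<4/3$ by Lemma 7, we obtain $Y(\theta_a)>3Q_0$.

Before $\theta_a$ we have $a<0$, so $Q$ is nonincreasing and $Q\ge-Q_0$. Since $h\ge0.94$, Eq. (13) gives, for $0\le\chi\le\pi/2$ with $\theta_a-\chi\in J$,
$$a(\theta_a-\chi)\ge-\frac{Q_0\chi}{0.94},\qquad Y(\theta_a-\chi)>\Big(3-\frac{\chi^2}{0.94}\Big)Q_0>0 .$$
These points cover $[\theta_0,\theta_a]$. Otherwise $J$ would contain $[\theta_a-\pi/2,\theta_a]$. On that interval $u_1\le0\le u_2$, $w>0$ and $k\le k(\theta_2)<1$, so $z''+z<0$. But the integral of $(z''+z)\cos(\theta-\theta_a)$ over that interval is $z'(\theta_a)+z(\theta_a-\pi/2)>0$.

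Thus $b>0$ on $[\theta_0,\theta_T)$, and $k\le k(\theta_2)<1$ on $[\theta_0,\theta_2]$. On the latter interval Eq. (12) improves to $z\le0.0322$, which gives the bounds on $r$ and $G$. ∎

Let $\theta_1$ be the first contact in $[\theta_0,\theta_2]$, reached at time $t_1$. Let $h_1,\varepsilon_1,\alpha$ be as in Lemma 6, and put $\delta=\theta_2-\theta_1$.

**Lemma 9.** *We have $1.98\,\delta\le\alpha$. In particular, $\delta<0.8$.*

*Proof.* On $[t_1,T)$ the functions $a,b,\psi$ are positive. The quantity $\Omega=bq-a\psi$ measures the rotation of the primer vector (cf. Eq. (21) of Ref. [5]). By Eqs. (7) and (9),
$$d\Omega=-3abr^{-3}dt-b\,d\nu,\qquad \Omega(T^+)=0 .$$
Hence $\Omega\ge0$, and so $q>0$. Then $\frac{d}{dt}|P|^2=-2(aq+b\psi)<0$. Since $\dot\kappa\ge0$, the function $|P|-\kappa$ is strictly decreasing on $[t_1,T]$.

This function is positive at $t_2$. Otherwise the satellite would coast after $t_2$, and $r$ would drop below $1$ because $k(t_2)<1$. Consequently $\gamma=\varepsilon(s)\ge\varepsilon_1$ on $[t_1,t_2]$. As the OIP is not solvable with budget $S$, Lemma 6 gives
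$$\varepsilon_1(t_2-t_1)\le S-s(t_1)<\frac{\varepsilon_1\alpha}{2h_1}.$$
Finally, $h_1\ge0.99$, and $\delta\le t_2-t_1$ because $\dot\theta=h/r^2\le1$ on $[t_1,t_2]$. ∎

**Proposition 2.** *In the setting and units of Section 3, if $\varepsilon(S)\le0.01$, then every contact has $\theta<\pi$.*

*Proof.* Suppose not, so that Lemmas 7–9 apply. For $\theta\in[\theta_0,\theta_1]$, put $\ell=\theta-\theta_0$ and $\sigma=\theta_1-\theta$, so that $\ell+\sigma=\pi-\delta$. By Eq. (4), the value of $z$ on the osculating orbit in the fixed direction $\theta_0$ is
$$\zeta=z\cos\ell-z'\sin\ell-(c-1)(1-\cos\ell).$$
We have $\zeta(\theta_0)\ge0$. At $\theta_1$ we have $z=z'=0$ and $c-1\ge1-k=\varepsilon_1\sin\alpha$. Hence
$$\zeta(\theta_0)-\zeta(\theta_1)\ge\varepsilon_1\sin\alpha\,(1+\cos\delta). \tag{14}$$
We show that the optimal thrust cannot lower $\zeta$ by this much. By Eq. (3),
$$-\zeta'=\frac{r^3\gamma\sin\ell}{h^3|P|}\Big(n-\frac{2b}h\tan\frac\ell2\Big).$$
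Since $b>0$, this is nonpositive where $n\le0$.

Take $\theta\in(\theta_0,\theta_1)$ with $n>0$. There $\psi>n/r>0$. Also $a>0$, since $a\le0$ would give $w>0$ and then $n<0$. By Lemma 5, $a$ and $\psi$ stay positive up to $\theta_1$. The interval $(\theta,\theta_1)$ has no contact and has length $\sigma<\pi$. Sturm comparison in Eq. (10) gives
$$\psi(\theta_1-\phi)\ge\psi(\theta)\,\frac{\sin\phi}{\sin\sigma},\qquad 0\le\phi\le\sigma .$$
On this interval $b'=-r^2\psi/h-a\le-\psi$. Therefore
$$b(\theta)\ge\psi(\theta)\tan\frac\sigma2\ge\frac nr\tan\frac\sigma2.$$
Now use $2/(rh)\ge1.9$, $n\le|P|\sqrt{v^2+w^2}$, $G\le1.26$ and $\gamma\le\varepsilon_1$. Almost everywhere on $(\theta_0,\theta_1)$, we obtain
$$-\zeta'\le1.26\,\varepsilon_1\sin\ell\,(1-1.9X)_+,\qquad X=\tan\frac\ell2\tan\frac\sigma2 . \tag{15}$$

If $\delta=0$, then $X\equiv1$, and Eq. (15) contradicts Eq. (14). Let $\delta>0$. From $\ell+\sigma=\pi-\delta$ we get
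$$1-X=\frac{\sin(\delta/2)}{\cos(\ell/2)\cos(\sigma/2)}=\tan\frac\delta2\,\Big(\tan\frac\ell2+\tan\frac\sigma2\Big)>0 .$$
The first expression gives
$$(1-X)\sin\ell=2\sin\frac\delta2\;\frac{\sin(\ell/2)}{\sin((\ell+\delta)/2)}\le\sin\delta .$$
The second, together with $y\ln(1/y)\le1/e$ and $\delta<0.8$, gives
$$\int_0^{\pi-\delta}(1-X)\,d\ell=4\tan\frac\delta2\,\ln\frac1{\sin(\delta/2)}\le\frac4{e\cos0.4}<1.6 .$$
Since $(1-1.9X)_+\le(1-X)\big(0.1+0.9(1-X)\big)$, integrating Eq. (15) yields
$$\zeta(\theta_0)-\zeta(\theta_1)\le1.26\,(0.1\pi+1.44)\,\varepsilon_1\sin\delta<2.22\,\varepsilon_1\sin\delta .$$
On the other hand, Lemma 9 gives $\sin\alpha\ge\sin(1.98\delta)\ge0.99\sin2\delta$ and $\cos\delta>0.69$. So the right side of Eq. (14) is at least
$$1.98\cos\delta\,(1+\cos\delta)\,\varepsilon_1\sin\delta>2.3\,\varepsilon_1\sin\delta .$$
This is a contradiction. ∎

**Theorem 2.** *Let $\varepsilon$ be smooth, positive and nondecreasing, let $\boldsymbol x_i\in\mathcal P^-$, and let $0<S<\infty$ satisfy*
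$$\varepsilon(S)<\frac{\mu}{100\,r_c^2}.$$
*The OIP is solvable with budget $S$ if and only if some admissible trajectory from $\boldsymbol x_i$ with $s\le S$ has range $2\pi$.*

*Proof.* Coasting after insertion costs no fuel, so the condition is necessary. Conversely, let $\Gamma$ be such a trajectory, and suppose that the OIP is not solvable with budget $S$. Apply Section 3 with $r_0$ so close to $r_c$ that $\varepsilon(S)\le\mu/(100r_0^2)$. After the change of units, $\varepsilon(S)\le0.01$. If there is no contact, Proposition 1 gives $\theta_T<2\pi$. Otherwise, Propositions 1 and 2 give $\theta_T<\theta_2+\pi<2\pi$. Both cases contradict $\theta_T\ge\theta_\Gamma=2\pi$. ∎

**Corollary 2.** *Consider $\Sigma_{\rm sat}$ with dry mass $M_0<m_i$ and $\tau/M_0<\mu/(100r_c^2)$. From any $\boldsymbol x_i\in\mathcal P^-$, either the satellite can reach $\mathcal P^+$ with $m\ge M_0$, or every admissible trajectory with $m\ge M_0$ has range less than $2\pi$.*

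## 5 Examples

In Subsections 5.1 and 5.2 we use units in which $\mu=r_c=1$.

### 5.1 Optimality of the angles

Take a Keplerian ellipse with $r_p=r_c$ and positive eccentricity, and a point on it with true anomaly $f\in(0,\pi]$. On this ellipse $z=(1-c)(1-\cos f)$, so $z'/z=\cot(f/2)$. The horizon of the point is therefore $2\pi-f$, the angle to the next perigee.

Now lower the speed slightly, keeping the position and the direction of motion. This increases $c$ and leaves $z$, $z'$ and the horizon unchanged. By Eq. (4), the new point $\boldsymbol x_i$ lies in $\mathcal P^-$. Its admissible coast arcs reach ranges as close to $2\pi-f$ as we wish, provided the change of speed is small enough. Yet the OIP is not solvable for small $\tau$, since $\tau_{\max}>0$.

Thus, for these values of $(r_i,\eta_i)$, the horizon in Theorem 1 cannot be replaced by a smaller angle depending only on $(r_i,\eta_i)$. Letting $f\to0$ shows that $2\pi$ cannot be lowered in Corollary 1 or in Theorem 2.

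### 5.2 An engine that weakens

The next engine has an acceleration proportional to the remaining budget, roughly as for a gas tank that loses pressure.

**Proposition 3.** *For every $N$ and every sufficiently small $S>0$, the engine $\varepsilon(s)=2(S-s)$, $0\le s\le S$, has the following property. There is $\boldsymbol x_i\in\mathcal P^-$ from which some admissible trajectory has range $2\pi N$, but no admissible trajectory reaches $\mathcal P^+$.*

*Proof.* Put $D=c-1$ and $\varrho=S-s$. For $\omega\in(0,1)$, take the initial state
$$z=\omega S/10,\qquad z'=0,\qquad D+z=(\sqrt2+\omega)S ,$$
which lies in $\mathcal P^-$. Near the unit circular orbit, $h$ and the eccentricity vary at a rate $O(\gamma)$. Hence $z,z',D=O(S)$ along every admissible trajectory, uniformly in time. Eq. (3) gives
$$z''+z=-D+u_1+O(S^2),\qquad D'=-2u_2+O(S^2),\qquad\varrho'=-\gamma+O(S^2).$$

*Insertion is impossible.* Let $W=4z+2z'-D+\sqrt2\varrho$. Since $z>0$, $u_1+u_2\le\sqrt2\gamma$ and $\gamma\le2\varrho$,
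$$W'-2W=2(u_1+u_2)-\sqrt2\gamma-2\sqrt2\varrho-10z+O(S^2)\le CS^2$$
for an absolute constant $C$. Initially $W=-\omega S/2$, so $W$ stays negative if $CS<\omega$. In $\mathcal P^+$, however, expression (4) is positive for all $\chi$. Integrating it against $10e^{-2\chi}$ over $[0,\infty)$ gives $4z+2z'-D>0$, and hence $W>0$.

*The range can be large.* Fly at constant $z$, with
$$\gamma=2\varrho,\qquad u_1=\frac{D+z}{r^2c},\qquad u_2=\sqrt{\gamma^2-u_1^2}.$$
The equations for $A=(D+z)/S$ and $B=\varrho/S$ depend smoothly on $(S,\omega)$ as long as $u_2/S$ stays positive. At $S=\omega=0$ they are
$$A'=-2\sqrt{4B^2-A^2},\qquad B'=-2B,\qquad A(0)=\sqrt2,\quad B(0)=1 .$$
The solution is $B=e^{-2\theta}$, $A=\sqrt2B$, and the radicand is positive along it. For small $\omega$ and $S$, the level flight therefore exists on $[0,2\pi N]$. Fix such an $\omega$, and then take $S$ small enough that also $CS<\omega$. ∎

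### 5.3 A numerical example for OIP

Ref. [1] takes $r_c=6464$ km and $m_i=150$ kg, and considers three initial points. Their horizons follow from Definition 2.

| $r_i-r_c$ (km) | $\eta_i$ | $\Theta(\boldsymbol x_i)$ |
|---|---|---|
| 20 | 5° | 355.9° |
| 289.494 | 4.3517° | 299.0° |
| 509.351 | 3.0132° | 247.5° |

By Corollary 1, at or below the limiting thrust no admissible trajectory attains these ranges, whatever the specific impulse. With $\mu=398\,600\ {\rm km^3/s^2}$, the bound in Theorem 2 is about $0.0954\ {\rm m/s^2}$. The limiting values reported in Ref. [1] lie between 8 and 11 N. For a 10 N engine, Corollary 2 applies to every dry mass from 105 kg up to $m_i$.

## 6 Conclusion

For an engine whose available acceleration does not decrease, and with unlimited fuel, the OIP is decided within an explicit angle smaller than one revolution. The limiting value of Ref. [1] is therefore also the threshold for flying once around the Earth. With limited fuel and an acceleration below $\mu/(100r_c^2)$, insertion and one revolution are possible with exactly the same budgets. The angle $2\pi$ is optimal, and the assumption on the engine cannot be dropped. The constant $1/100$ comes from the estimates of Subsection 4.2, and we do not know whether Theorem 2 holds without a bound on the acceleration.

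## 7 Appendix

We use the maximum principle with state constraints in the following form (see Ref. [12, §5.2] and Ref. [13, Chapter 9]).

Let $\dot y=F(y,U)$ be a smooth autonomous system with $U$ in a fixed compact set. Suppose that a trajectory maximizes a smooth function $\varphi(y(T))$, with $T>0$ free, subject to smooth constraints $g_j(y(t))\le0$ and to $y(0)\in C_0$, $y(T)\in C_1$, where $C_0$ and $C_1$ are closed and convex. Then there exist a number $\lambda\ge0$, a function $p$ of bounded variation, and finite measures $\nu_j\ge0$ carried by $\{g_j=0\}$, not all zero, with the following properties for $H=p\cdot F$:

1. $dp=-\partial_yH\,dt+\sum_j\nabla g_j\,d\nu_j$;
2. almost everywhere, the control maximizes $H$ and the maximum is zero;
3. $p(0^-)$ is an outer normal to $C_0$ at $y(0)$, and $\lambda\nabla\varphi-p(T^+)$ is an outer normal to $C_1$ at $y(T)$.

In Section 3, $y=(r,w,v,\theta,s,\xi)$ and $\varphi=\theta-K\xi$. The control is $(u_1,u_2,\gamma)=\varepsilon(s)U$ with $(U_1^2+U_2^2)^{1/2}\le U_3\le1$. The constraints are $g_1=r_0-\xi-r$ and $g_2=E-E_0-\xi$. The set $C_0$ fixes every coordinate except $\xi\in[0,\xi_0]$, and $C_1=\{s\le S\}$.
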